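\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathbf{I}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\Var}{Var}

\title{The Exact Growth Exponent of Bayes Regret for\\ Reinforcement Learning Under Dirichlet Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the smallest Bayes regret attainable in an average reward Markov decision process (MDP) whose transition vectors have independent symmetric Dirichlet$(\alpha)$ priors, for every $\alpha>0$. With $s$ states, $k$ actions per state and $\beta=(s-1)\alpha$, and under a mild condition on the known rewards, the optimal Bayes regret over $T$ steps grows as
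\[
T^{(1-k\beta-\beta^2)/(1+\beta)}
\]
when $\beta(k+\beta)<1$, and is at most polylogarithmic otherwise. We also find all the trade-offs between different values of $\alpha$: a one-parameter family of span-capped upper confidence bound algorithms dominates every policy, under all of these priors at once. In the polynomial range no policy has the optimal exponent for two different priors, and every policy with the minimax rate $\sqrt{DT}$ at all diameters $D$ has exponent at least $1-k\beta$. The local algorithms MDP-UCB, MDP-DMED, OLP and MDP-PS compared by \citet{cowan2019} can be worse still, with exponent at least $1-\beta$.
\end{abstract}

\section{Introduction}
An asymptotically optimal algorithm in the sense of \citet{burnetas1997} has the best possible regret on each fixed irreducible MDP, once the horizon is long enough. \citet{cowan2019} show that the indices of one such algorithm, MDP-UCB, are cheap to compute, and argue that it can therefore compete with posterior sampling. They justify irreducibility on Bayesian grounds. No finite sample shows a transition to be impossible, so they adopt a prior under which all transition probabilities are positive.

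A prior of this kind still gives weight to MDPs that are almost reducible on the time scale of the horizon, and a limit taken at a fixed MDP ignores them. In this paper we ask what they cost. We average the regret over a Dirichlet$(\alpha)$ prior. The value $\alpha=1$ gives the uniform prior, and a small $\alpha$ describes a nearly deterministic system whose wiring is unknown.

The answer is governed by $\beta=(s-1)\alpha$, because a given action leaves its state with probability below $\epsilon$ with prior probability of order $\epsilon^{\beta}$. We prove that the optimal Bayes regret changes from polynomial to polylogarithmic at $\beta(k+\beta)=1$, and we find its exponent throughout the polynomial range. The natural guess for the threshold, $k\beta=1$, is where the prior mean of the diameter becomes finite. That guess is wrong, although no minimax optimal policy can do better than it.

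\subsection{Related Work}
For a fixed MDP, the logarithmic growth of regret is well understood. See \citet{burnetas1997}, \citet{tewari2008} and \citet{pesquerel2022} for irreducible models, and \citet{boone2025} for communicating ones. The remainder terms in these results are not uniform in the transition law, so they do not give the Bayes regret.

The control of Markov chains under Dirichlet priors goes back at least to \citet{martin1967}. For bandits, \citet{lai1987} showed that the optimal Bayes regret is of order $\ln^2T$ and is attained without knowledge of the prior; \citet{atsidakou2023} give finite time bounds. For MDPs, the Bayes regret bounds known to us are of order $\sqrt T$. They concern episodic problems \citep{osband2017,goo2026}, or assume that the span of the value vector is bounded on the support of the prior \citep{ouyang2017}. That assumption fails for Dirichlet priors. Our results replace $\sqrt T$ by a power of $\ln T$ for $\alpha=1$, $1/2$ and $1/s$, and show that $\sqrt T$ is unattainable for small $\alpha$. Exponents set by the tail of a prior also occur in bandits with infinitely many arms \citep{berry1997}.

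Our algorithm uses the episodes of \citet{jaksch2010} and the confidence sets of \citet{filippi2010}. Restricting the span is an idea of \citet{bartlett2009}, and the truncated operator we use is that of \citet{fruit2018scal}. The span itself cannot be estimated efficiently \citep{tuynman2024}, so we estimate an upper bound for it with a light prior tail. The analysis discards small bonuses, in the spirit of \citet{simchowitz2019}, and uses a total variance argument as in \citet{azar2017}. The dilemma behind our lower bound, that an unseen state may be either valuable or not worth the search, appears in worst case form in \citet{fruit2018non}. \citet{zamir2026} quantify the worst case price of not knowing the span. To our knowledge the exponents below, and the matching upper bounds, are new.

\subsection{Paper Structure}
Section \ref{sec:form} sets up the model and Section \ref{sec:alg} describes the algorithm. Section \ref{sec:main} contains the main results. Section \ref{sec:comp} compares existing algorithms with the optimum, and Section \ref{sec:conc} lists what remains open. The theorems are proved in Appendix \ref{app:thm}, using lemmas proved in Appendix \ref{app:lem}.

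\section{Formulation}\label{sec:form}
The state space $S$ has $s\ge2$ elements and each state has $k\ge2$ actions. We write $z=(x,a)$ for a state-action pair and $m=sk$ for the number of pairs. The rewards $r_z\in[0,1]$ and the initial state $x_1$ are known. The transition law $P=[p_z]$ is unknown, and each row $p_z$ is a probability vector on $S$ with positive entries. A \emph{policy} may be randomized and may depend on the history and on the horizon $T\ge3$. A \emph{rule} is a stationary deterministic policy. The pair used at time $t$ is $z_t$.

We write $\ell=\ln T$, $\spn(w)=\max w-\min w$, and $\KL$ for the Kullback--Leibler divergence. Absolute values and squares of vectors are taken entrywise. The letter $c$ denotes positive constants that depend only on $s,k,r,\alpha$ and may change at each occurrence.

\subsection{Quantities Under Complete Information}
For each $P$ there are a gain $\phi\in[0,1]$ and a value vector $v$, unique up to an additive constant, with
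\[
\phi+v_x=\max_a\,(r_{x,a}+p_{x,a}\cdot v),\qquad x\in S;
\]
see \citet{puterman1994}. Fix a rule $\sigma^*$ attaining the maxima, and states $x_-$ and $x_+$ at which $v$ is smallest and largest. Put $H=\spn(v)$ and $\Delta_z=\phi+v_x-r_z-p_z\cdot v\ge0$. For $z=(x,a)$,
\begin{equation}\label{eq:drift}
p_z\cdot v\le v_x+1,\qquad\text{and}\qquad p_z\cdot v\ge v_x-1\ \text{ if }a=\sigma^*(x).
\end{equation}

Let $\tau_Y$ be the number of steps needed to reach $Y\subseteq S$, which is zero from inside $Y$. We use three hitting times:
\[
D=\max_{x,y}\min_\sigma\E^\sigma_x\tau_y,\qquad
M=\max_{x,y}\max_\sigma\E^\sigma_x\tau_y,\qquad
W=\max_{x}\max_{y\in\{x_-,x_+\}}\max_\sigma\E^\sigma_x\tau_y .
\]
The extrema over rules $\sigma$ equal those over all policies. The first quantity is the diameter. All three are at least $1$, and optional stopping in Eq.~\eqref{eq:drift} gives $H\le\min(D,W)$.

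\subsection{Bayes Regret Under Unknown Transition Laws}
Let $V_\pi(T)=\E\sum_{t\le T}r_{z_t}$ and $V(T)=\sup_\pi V_\pi(T)$, both computed under $P$. The regret is $R_\pi(T,P)=V(T)-V_\pi(T)\in[0,T]$. Summing the identity $\phi-r_z=\Delta_z+p_z\cdot v-v_x$ along a trajectory gives
\begin{equation}\label{eq:regret}
\E\sum_{t\le T}\Delta_{z_t}-H\ \le\ R_\pi(T,P)\ \le\ \min(H,T)+\E\sum_{t\le T}(\phi-r_{z_t}).
\end{equation}

Under the prior $\nu_\alpha$ the rows are independent Dirichlet$(\alpha,\dots,\alpha)$ vectors. The Bayes regret and its optimal value are
\[
B_\pi(T,\alpha)=\int R_\pi(T,P)\,d\nu_\alpha(P),\qquad B^*(T,\alpha)=\inf_\pi B_\pi(T,\alpha).
\]
Throughout, $\beta=(s-1)\alpha$.

Our upper bounds hold for all rewards. Lower bounds need a condition, since there is nothing to learn if all states offer the same best reward.

\medskip\noindent
\textbf{Condition (R).} There are pairs $(x^\circ,a^\circ)$ and $(y^\circ,b^\circ)$ with $y^\circ\notin\{x^\circ,x_1\}$, and a number $d>0$, such that
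\[
r_{y^\circ,b^\circ}\ge r_{x^\circ,a^\circ}+d\qquad\text{and}\qquad r_{x^\circ,a^\circ}\ge r_{x^\circ,a}+d\quad\text{for all }a\ne a^\circ .
\]
If the rewards are distinct, (R) holds whenever $s\ge3$: take for $x^\circ$ the state whose best reward is smallest. For $s=2$ it holds when that state is $x_1$.

\section{A Span-Capped UCB-Type Algorithm for MDPs Under Uncertain Transitions}\label{sec:alg}
The algorithm, MDP-CAP$(\theta)$, has one parameter $\theta\in[0,1]$ and does not otherwise use the prior. It acts optimistically, but caps the span of its value vector. The cap limits how long it will search for a state that it has not seen. Occasional probes test whether a large cap is needed. Until they give an answer, the cap is kept at $t^\theta$ or more.

\subsection{Probes}
Let $h\ge1$ be an integer. An \emph{$(h,\epsilon)$-barrier} consists of a set $Y$, states $x\notin Y$ and $y\in Y$, and a rule $\sigma$, such that
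\begin{equation}\label{eq:barrier}
\Prob^{\sigma'}_x(\tau_Y\le h)\le\epsilon\ \text{ for every rule }\sigma',\qquad
\Prob^{\sigma}_y(\tau_{S\setminus Y}\le h)\le\epsilon .
\end{equation}
Thus $Y$ is hard to enter, and it is possible to remain there. A large span forces a barrier (Lemma \ref{lem:barrier}), and barriers can be detected by sampling.

The algorithm keeps a \emph{level} $h$, initially $1$. A \emph{probe} of $(x,\sigma)$ starts at $x$ and follows $\sigma$ for $h$ steps. At each level, every $(x,\sigma)$ is allotted $\lceil96\ell\rceil$ probes. A state is \emph{pending} until all of its probes at the current level are finished.
\begin{itemize}
\item Whenever no probe is running and the current state is pending, run one of its probes.
\item After each probe, check whether Eq.~\eqref{eq:barrier} holds with $\epsilon=1/4$ for some $Y,\sigma$ and some non-pending $x\notin Y$, $y\in Y$. In this check, probabilities are replaced by frequencies among the probes of the current level. If it holds, double $h$; all states become pending again.
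\item If the check fails and no state is pending, the level is \emph{final}, and probing ends.
\end{itemize}
The algorithm never travels to a pending state on purpose. It waits until it arrives there.

\subsection{Episodes}
The time outside probes is divided into episodes. Suppose one begins at time $t$. Let $n_z$ be the number of earlier uses of $z$, and $\hat p_z$ the empirical transition vector. With $L=(s+3)\ln(T+1)$, construct the following.
\begin{itemize}
\item Cap: $K=64h$ if the level is final, and $K=\max(64h,t^\theta)$ otherwise.
\item Confidence Sets: $U_z$ is the set of probability vectors $q$, zero entries allowed, with $n_z\KL(\hat p_z,q)\le L$. If $n_z=0$ it is the whole simplex.
\item Value Estimates: let $(\mathcal Uw)_x=\max_a\big(r_{x,a}+\max_{q\in U_{x,a}}q\cdot w\big)$. The map $w\mapsto\min\{K,\ \mathcal Uw-\min\mathcal Uw\}$ is continuous from $[0,K]^S$ to itself. Take a fixed point $\tilde v$, which exists by Brouwer's theorem, and put $\tilde\phi=\min\mathcal U\tilde v$.
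\end{itemize}
By construction,
\begin{equation}\label{eq:fixed}
\min\tilde v=0,\qquad \tilde\phi+\tilde v_x\le(\mathcal U\tilde v)_x,\quad\text{with equality whenever }\tilde v_x<K .
\end{equation}
During the episode, in state $x$ take an action maximizing the index $r_{x,a}+\max_{q\in U_{x,a}}q\cdot\tilde v$. This is an index of the MDP-UCB form, evaluated at $\tilde v$. The episode ends on arrival at a pending state, or when some pair $z$ has been used $\max(1,n_z)$ times within it.

\section{The Optimal Growth of Bayes Regret}\label{sec:main}
Define
\[
\gamma(\theta,\beta)=\max\big\{\theta-\beta-\theta(k-1)\beta,\ \ 1-\beta-\theta k\beta\big\}.
\]
The two terms have a simple origin. Suppose that a controller has remained at $x^\circ$ for $T$ steps, and has tried the actions other than $a^\circ$ about $n=T^\theta$ times. The prior probability of never leaving is about $T^{-\beta}n^{-(k-1)\beta}$. On this event the trials have cost about $n$, which gives the first term. With conditional probability about $n^{-\beta}$, the better state $y^\circ$ can be held for long enough to justify further trials. Giving up has then cost about $T$, which gives the second term.

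The first theorem says that no other configuration of the MDP need cost more.

\begin{theorem}\label{thm:upper}
For all rewards, all $\alpha>0$, $\theta\in[0,1]$ and $T\ge3$, the policy $\pi=$ MDP-CAP$(\theta)$ satisfies
\[
B_\pi(T,\alpha)\le c\,(\ln T)^{c}\;T^{\max\{\gamma(\theta,\beta),\,0\}} .
\]
\end{theorem}
See Appendix \ref{app:upper} for the proof. The second theorem says that every policy pays these costs for some $\theta$.

\begin{theorem}\label{thm:lower}
Assume (R). There is $T_0=T_0(s,k,r)$ such that for every $T\ge T_0$ and every policy $\pi$, there is a $\theta\in[0,1]$, not depending on $\alpha$, with
\[
B_\pi(T,\alpha)\ge c\,T^{\gamma(\theta,\beta)}\qquad\text{for all }\alpha>0 .
\]
\end{theorem}
See Appendix \ref{app:lower} for the proof. Together, the theorems show that each policy is matched by one member of the family under all the priors $\nu_\alpha$ at once, up to polylogarithmic factors and additive terms.

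It remains to choose $\theta$. The first term of $\gamma$ exceeds the second by $\theta(1+\beta)-1$. They therefore agree at $\theta^*=1/(1+\beta)$, with common value
\[
\gamma^*=\frac{1-k\beta-\beta^2}{1+\beta}.
\]
If $\gamma^*>0$, then $(k-1)\beta<1$. The first term is then strictly increasing in $\theta$ and the second is strictly decreasing, so $\theta^*$ is the unique minimizer. This proves our main result.

\begin{theorem}\label{thm:main}
The optimal Bayes regret behaves as follows, and both upper bounds are attained by MDP-CAP$(1/(1+\beta))$.
\begin{itemize}
\item If $\beta(k+\beta)\ge1$, then $B^*(T,\alpha)\le c(\ln T)^c$.
\item If $\beta(k+\beta)<1$ and (R) holds, then $c\,T^{\gamma^*}\le B^*(T,\alpha)\le c(\ln T)^c\,T^{\gamma^*}$ for $T\ge T_0$.
\end{itemize}
\end{theorem}

Two different values of $\alpha$ in the polynomial range have different minimizers $\theta^*$. By Theorem \ref{thm:lower}, every policy then loses a fixed power of $T$ against the optimum under at least one of the two priors. So, unlike in the bandit setting of \citet{lai1987}, knowledge of the prior changes the growth rate. Since regret is nonnegative, the bounds above also hold for any prior whose density with respect to $\nu_\alpha$ is bounded away from zero and infinity.

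\section{Comparison of Performance}\label{sec:comp}
The four algorithms in Section 3 of \citet{cowan2019} share a common form. They estimate each row by adding one to every transition count. They then solve the estimated MDP for a value vector $\hat v$, using only the well-sampled actions of a state, or all of its actions if none is well sampled. Finally they compare the numbers $r_{x,a}+q\cdot\hat v$ at the current state $x$, for vectors $q$ near the estimated row:
\begin{itemize}
\item MDP-UCB and OLP maximize over a Kullback--Leibler ball of radius $\ln t/n_{x,a}$ and an $L_1$ ball of radius $\sqrt{2\ln t/n_{x,a}}$, respectively.
\item MDP-DMED takes either the estimated best action, or an action that can match its estimated value within that Kullback--Leibler ball.
\item MDP-PS draws $q$ from a Dirichlet distribution whose parameters are the transition counts, possibly increased by a constant.
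\end{itemize}
None of them perturbs the rows of other states. This places them at the endpoint $\theta=0$.

\begin{theorem}\label{thm:local}
Assume (R) with $x^\circ=x_1$, and suppose that no state has a smaller best reward than $x_1$. Then for large $T$, each of MDP-UCB, MDP-DMED, OLP and MDP-PS has
\[
B_\pi(T,\alpha)\ge c\,T^{1-\beta}(\ln T)^{-k\beta}.
\]
\end{theorem}
See Appendix \ref{app:local} for the proof, which applies equally if $\alpha$ is added to the counts in place of one. For $\alpha=1/s$ these algorithms have Bayes regret at least $T^{1/s}$ up to logarithms, while the optimum is polylogarithmic. For the uniform prior $\beta\ge1$, and the theorem says nothing against them.

The minimax regret is of order $\sqrt{DT}$, up to factors depending on $s$, $k$ and $\ln T$; the lower bound is due to \citet{jaksch2010}. Insisting on this rate forces the other endpoint, $\theta=1$. By KL-UCRL we mean the algorithm of \citet{filippi2010} in the form given by Section \ref{sec:alg}, with no probes and no cap.

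\begin{theorem}\label{thm:minimax}
Assume (R). Suppose that $R_\pi(T,P)\le b\sqrt{D(P)\,T}$ for all $P$, where $b\ge1$ and $T/b^2$ exceeds a suitable constant. Then
\[
B_\pi(T,\alpha)\ge c\,b^{-2}\,T^{1-k\beta}.
\]
KL-UCRL satisfies the regret hypothesis with $b=c(\ln T)^2$.
\end{theorem}
See Appendix \ref{app:minimax} for the proof. Thus minimax and Bayes optimality are incompatible whenever $k\beta<1$. The table gives the exponents for $s=3$ and $k=2$. Its first two rows are lower bounds.

\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & $\alpha=1/8$ & $\alpha=0.22$ & $\alpha=1/3$\\ \hline
Local algorithms (Theorem \ref{thm:local}) & $0.75$ & $0.56$ & $1/3$\\ \hline
Minimax policies (Theorem \ref{thm:minimax}) & $0.50$ & $0.12$ & $0$\\ \hline
Optimum (Theorem \ref{thm:main}) & $0.35$ & $0$ & $0$\\ \hline
\end{tabular}
\end{center}

\section{Conclusion and Future Work}\label{sec:conc}
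Under symmetric Dirichlet priors, the best growth rates of Bayes regret are indexed by one decision: how long to search for unseen states. The local algorithms search for a logarithmic time and minimax policies for a nearly linear time. The optimal duration is $T^{1/(1+\beta)}$.

Our results concern the exponent of $T$ only. The constants and powers of $\ln T$ depend on $s$ and $k$ and have not been optimized. MDP-CAP probes all $k^s$ rules and assumes an exact fixed point, so we make no claim of computational efficiency. It would be useful to know whether some form of posterior sampling over whole MDPs attains $\gamma^*$. Heuristically, after $n$ failed trials such a sampler tries again with probability about $n^{-\beta}$, which gives $n\approx T^{1/(1+\beta)}$; we have no proof. The exponents for asymmetric Dirichlet priors and for unknown rewards are also open.

\appendix

\section{Proofs of the Theorems of Sections \ref{sec:main} and \ref{sec:comp}}\label{app:thm}

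\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
We must bound the Bayes regret of MDP-CAP$(\theta)$ by $c\ell^cT^{\max\{\gamma,0\}}$. The idea is that an episode costs about as much as its cap, however long it lasts, provided the cap is at least $4H$. The constant of proportionality is a condition number $\Psi_T(P)\in[1,\sqrt T]$, defined in Appendix \ref{app:episode}. We first bound the caps used at a fixed $P$, and then integrate.

\begin{proof}
Let $G=G(P)$ be the largest $h$ for which there is an $(h,1/2)$-barrier, with $G=1$ if there is none. Such a barrier gives $\E_x^{\sigma'}\tau_y\ge h/2$ for all $\sigma'$, so $G\le2D\le2M$.

\emph{Step 1: a good event.} A level is left only after a completed probe, so $h\le2T$ always. There are therefore at most $c\ell^2$ probes. Each count can double at most $c\ell$ times, so there are also at most $c\ell^2$ episodes. Call a maximal stretch of time without probes a \emph{wait}. Let $\mathcal G$ be the event that all of the following hold.
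\begin{enumerate}
\item[(i)] $p_z\in U_z$ for all $z$ at the start of every episode.
\item[(ii)] Every frequency used in a check is within $1/8$ of the true probability.
\item[(iii)] Every wait that begins while some state is pending lasts at most $c\ell M$ steps. It lasts at most $c\ell W$ steps if $x_-$ or $x_+$ is pending.
\end{enumerate}
For (i), the method of types \citep{cover2006} gives $\Prob(n\KL(\hat p,p)>L)\le(n+1)^se^{-L}$ for a sample of size $n$. For (ii), the probes of one $(x,\sigma)$ at one level are independent and identically distributed by the strong Markov property; those never completed may be supplied by independent copies. Hoeffding's inequality bounds each failure probability by $2T^{-3}$. For (iii), a wait ends no later than the first visit to any given pending state. Under any policy, that state is missed for $j\lceil2M\rceil$ steps with probability at most $2^{-j}$. For $x_\pm$ the same holds with $W$ in place of $M$. Union bounds give $\Prob(\mathcal G^c)\le c/T$.

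\emph{Step 2: the levels on $\mathcal G$.} A successful check exhibits a true $(h,3/8)$-barrier. Hence
\[
h\le2\min(G,T)\qquad\text{at all times.}
\]
Until the level is final, time consists of at most $c\ell^2$ probes of length at most $4M$, and waits of length at most $c\ell M$. So the level can be non-final only at times $t\le c\ell^3M$.

Suppose that $16h\le H$. By Lemma \ref{lem:barrier} and (ii), the check succeeds once neither $x_-$ nor $x_+$ is pending. Such a level is therefore never final, and one of $x_\pm$ is pending during each of its waits. Its probes have length at most $H\le W$. So $16h\le H$ can hold only at times $t\le c\ell^3W$.

\emph{Step 3: the regret at a fixed $P$.} Define
\begin{gather*}
Z_1=\min(G,T),\qquad Z_2=\min(D,M^\theta,T^\theta),\\
Z_3=\max\{t\in[1,\min(W,T)]:t^\theta\le\max(4H,1)\}.
\end{gather*}
Call an episode \emph{valid} if, at its start, $p_z\in U_z$ for all $z$ and $K\ge4H$. By Lemma \ref{lem:episode}, the conditional expectation of $\sum(\phi-r_{z_t})$ over a valid episode is at most $c\ell\Psi_T\min(K,D)$. On $\mathcal G$, Step 2 gives $\min(K,D)\le c\ell^3(Z_1+Z_2)$. Off $\mathcal G$ we have $K\le128T$. In expectation, the valid episodes therefore contribute at most $c\ell^6\Psi_T(Z_1+Z_2)$.

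Every other step contributes at most $1$. On $\mathcal G$, the probes take at most $c\ell^2Z_1$ steps. On $\mathcal G$, an invalid episode starting at time $t$ has $64h\le K<4H$. By Step 2 its level is not final, so $t^\theta\le K<4H$, and $t\le c\ell^3W$. Hence $t\le c\ell^3Z_3$. The episode ends by time $2t+m$, so all invalid episodes together take at most $c\ell^3Z_3$ steps. The event $\mathcal G^c$ adds at most $T\,\Prob(\mathcal G^c)\le c$.

Finally, Lemma \ref{lem:barrier} gives $\min(H,T)\le32Z_1$. By Eq.~\eqref{eq:regret},
\begin{equation}\label{eq:instance}
R_\pi(T,P)\le c\,\ell^6\,\Psi_T\,(Z_1+Z_2+Z_3).
\end{equation}

\emph{Step 4: integration.} Let $t$ range over the powers of two in $[1,T]$. Then
\begin{gather*}
Z_1\le2\sum_tt\,\one\{G\ge t\},\qquad
Z_2\le2\sum_tt^\theta\,\one\{M\ge t,\ D\ge t^\theta\},\\
Z_3\le2\sum_tt\,\one\{W\ge t,\ \max(4H,1)\ge t^\theta\}.
\end{gather*}
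In each case this follows by keeping the largest $t$ whose indicator is $1$. By Lemma \ref{lem:tails}, the integral of Eq.~\eqref{eq:instance} is at most
\[
c\ell^c\sum_t\Big(t^{1-(k+1)\beta}+t^{\theta-\beta-\theta(k-1)\beta}+t^{1-\beta-\theta k\beta}\Big).
\]
The first exponent is at most the third, because $\theta\le1$. The theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We must find one $\theta$ with $B_\pi(T,\alpha)\ge cT^{\gamma(\theta,\beta)}$ for all $\alpha$. We read $\theta$ off the behavior of $\pi$ on a history that never leaves $x^\circ$. That behavior involves neither $P$ nor $\alpha$.

\begin{proof}
If $x_1\ne x^\circ$, fix an action $a'$ that $\pi$ takes first with probability at least $1/k$, and begin from the history $(x_1,a',x^\circ)$. Otherwise begin from $x_1$. From then on, report $x^\circ$ to the policy as the next state at every step. Call $\pi$ \emph{$n$-exploring} if, with probability at least $1/2$ in this experiment, it takes actions other than $a^\circ$ at $x^\circ$ at least $n$ times by time $T$.

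We claim that there are $n_0$ and $c_0\in(0,1)$, depending only on $s,k,d$, such that for integers $n\in[n_0,c_0T]$,
\begin{align}
B_\pi(T,\alpha)&\ge c\,T^{-\beta}n^{1-(k-1)\beta}&&\text{if $\pi$ is $n$-exploring},\label{eq:much}\\
B_\pi(T,\alpha)&\ge c\,T^{1-\beta}n^{-k\beta}&&\text{if it is not}.\label{eq:little}
\end{align}
Let $E$ be the set of laws with the following properties:
\begin{itemize}
\item the row $(x^\circ,a^\circ)$ gives each state other than $x^\circ$ probability at most $1/(2sT)$;
\item the other rows of $x^\circ$ give each state other than $x^\circ$ probability in $[1/(4sn),1/(2sn)]$;
\item all entries of the remaining rows are at least $1/(2s)$.
\end{itemize}
Define $E'$ in the same way, except that the row $(y^\circ,b^\circ)$ gives each state other than $y^\circ$ probability at most $d/(8s^2n)$. Integrating the Dirichlet density,
\[
\nu_\alpha(E)\ge c\,T^{-\beta}n^{-(k-1)\beta},\qquad \nu_\alpha(E')\ge c\,T^{-\beta}n^{-k\beta}.
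\]
Under any $P\in E\cup E'$, the starting history has probability at least $1/(2m)$; here we use $y^\circ\ne x_1$. Consider a continuation that stays at $x^\circ$ and uses actions other than $a^\circ$ at most $n$ times. Its probability is at least $(1-\frac1{2T})^T(1-\frac1{2n})^n\ge\frac14$ times its probability in the experiment.

Suppose that $\pi$ is $n$-exploring and $P\in E$. Every rule reaches $x^\circ$ in mean time at most $2s$, so $|v_y-v_{x^\circ}|\le2s$ for all $y$ by Eq.~\eqref{eq:drift}. For $a\ne a^\circ$ and $n_0$ large, this gives $\Delta_{x^\circ,a}\ge d-2s/n\ge d/2$. Such actions are taken at least $n$ times with probability at least $1/(16m)$. By Eq.~\eqref{eq:regret},
\[
R_\pi(T,P)\ge \frac{nd}{32m}-4s\ge\frac{nd}{64m}
\]
for $n_0$ large. This proves Eq.~\eqref{eq:much}.

Suppose that $\pi$ is not $n$-exploring and $P\in E'$. Every state has an action whose row has all entries at least $1/(4sn)$, so $H\le D\le4sn$. Take a rule that uses $b^\circ$ at $y^\circ$ and avoids $a^\circ$ at $x^\circ$. It enters $y^\circ$ with probability at least $1/(4sn)$ per step, and leaves with probability at most $d/(8sn)$. Its stationary mass outside $y^\circ$ is thus at most $d/2$, and so $\phi\ge r_{x^\circ,a^\circ}+d/2$. For $c_0$ small it follows that $\Delta_{x^\circ,a^\circ}\ge d/2-H/(2T)\ge d/4$. This pair is used at least $T-1-n$ times with probability at least $1/(16m)$. Hence, for $c_0$ small,
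\begin{equation}\label{eq:hard}
D(P)\le4sn\qquad\text{and}\qquad R_\pi(T,P)\ge\frac{(T-1-n)d}{64m}-4sn\ge\frac{dT}{128m}.
\end{equation}
This proves Eq.~\eqref{eq:little}.

Now let $n_1=\lfloor c_0T\rfloor$, and choose $T_0$ so that $n_1\ge n_0$. If $\pi$ is not $n_0$-exploring, take $\theta=0$ and use Eq.~\eqref{eq:little}. If it is $n_1$-exploring, take $\theta=1$ and use Eq.~\eqref{eq:much}. Otherwise there is $n\in[n_0,n_1)$ such that $\pi$ is $n$-exploring but not $(n+1)$-exploring. Define $\theta$ by $T^\theta=n$. Then Eq.~\eqref{eq:much} at $n$ and Eq.~\eqref{eq:little} at $n+1$ give the two terms of $\gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}\label{app:local}
By Eq.~\eqref{eq:little}, it suffices to show that none of the four algorithms is $\lceil c\ell\rceil$-exploring, for $c$ large.

\begin{proof}
Write $x=x^\circ=x_1$. In the experiment of Appendix \ref{app:lower}, every state $y\ne x$ is unvisited, so its estimated rows are uniform. The estimated row of $(x,a)$ mixes the point mass at $x$ with the uniform vector, the latter having weight $\omega_a=s/(n_{x,a}+s)$. Let $\hat\phi$ be the estimated gain and $\bar v$ the average entry of $\hat v$. For some action $a$, the estimated optimality equations read
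\[
\hat v_x-\bar v=\frac{r_{x,a}-\hat\phi}{\omega_a},\qquad \hat v_y-\bar v=\max_br_{y,b}-\hat\phi\quad(y\ne x).
\]
The left sides sum to zero, and $r_{x,a}\le\max_br_{y,b}$ for all $y$. Hence $\hat\phi\ge r_{x,a}$. It follows that $\hat v$ is smallest at $x$, and that $\spn(\hat v)\le s$.

Consequently $r_{x,a^\circ}+q\cdot\hat v\ge r_{x,a^\circ}+\hat v_x$ for every $q$. For $a\ne a^\circ$, the number $r_{x,a}+q\cdot\hat v$ reaches this level only if $1-q_x\ge d/s$. By Pinsker's inequality, every $q$ in either ball has $1-q_x\le\omega_a+\sqrt{2\ell/n_{x,a}}$. So MDP-UCB, OLP and MDP-DMED do not take $a$ once $n_{x,a}\ge c\ell$. For MDP-PS, $1-q_x$ is either zero or a beta variable with a fixed first parameter and second parameter at least $n_{x,a}$. Once $n_{x,a}\ge c\ell$, it reaches $d/s$ with probability at most $T^{-2}$. A union bound over times and actions completes the proof.
\end{proof}

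\subsection{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}
We show that the worst case guarantee forces a long search, and then verify the guarantee for KL-UCRL.

\begin{proof}
If $\pi$ is not $n$-exploring and $n\in[n_0,c_0T]$, then Eq.~\eqref{eq:hard} gives $dT/(128m)\le b\sqrt{4snT}$. So $\pi$ is $n$-exploring for $n=\lfloor cT/b^2\rfloor$ with $c$ small. Now Eq.~\eqref{eq:much} and $n\le T$ give $B_\pi\ge c\,n\,T^{-k\beta}$, as claimed.

For KL-UCRL we use Lemma \ref{lem:width}. The confidence sets contain some law with positive entries, and a cap larger than its diameter is inactive. So the uncapped equation $\tilde\phi+\tilde v=\mathcal U\tilde v$ has a solution. Consider an episode with $p_z\in U_z$ for all $z$. Then $\tilde\phi\ge\phi$ and $0\le\tilde v\le D$. At each pair $z=(x,a)$ that is used, $\tilde\phi-r_z=u_z+p_z\cdot\tilde v-\tilde v_x$. Hence
\[
\Var_z(\tilde v)\le p_z\cdot\tilde v^2-\tilde v_x^2+2D(1+u_z).
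\]
Let $Q$ be the conditional expectation of $\sum u_{z_t}$ over the episode. Lemma \ref{lem:width} and the Cauchy--Schwarz inequality give
\[
Q\le2\sqrt{4mL\,(D^2+2DT+2DQ)}+4mLD,
\]
so $Q\le c\ell(D+\sqrt{DT})$. The episode contributes at most $Q+D$ to the right side of Eq.~\eqref{eq:regret}. There are at most $c\ell$ episodes, and the confidence sets fail with probability at most $c/T$. This gives $R_\pi\le c\ell^2\sqrt{DT}$ when $D\le T$. When $D>T$, use $R_\pi\le T$.
\end{proof}

\section{Lemmas on Capped Optimism and Dirichlet Priors}\label{app:lem}

\subsection{Barriers}
When $H>0$, put $Y_+=\{y:v_y\ge\min v+H/2\}$ and $Y_-=S\setminus Y_+$.

\begin{lemma}\label{lem:barrier}
If $H\ge16h$, then $Y_+$, $x_-$, $x_+$ and $\sigma^*$ form an $(h,1/8)$-barrier.
\end{lemma}
\begin{proof}
Start any rule at $x_-$, and stop after $\min(\tau_{Y_+},h)$ steps. By Eq.~\eqref{eq:drift}, the stopped value of $v-\min v$ has mean at most $h$. It is at least $H/2$ on $\{\tau_{Y_+}\le h\}$, so that event has probability at most $2h/H\le1/8$. Apply the same argument to $\max v-v$, starting $\sigma^*$ at $x_+$.
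\end{proof}

\subsection{The Cost of One Episode}\label{app:episode}
Let $\Var_z(w)$ be the variance of $w$ under $p_z$, and let $\mathrm{dev}_z(w)=p_z\cdot|w-p_z\cdot w|$ be its mean absolute deviation. The latter is a seminorm, and $\Var_z(w)\le\spn(w)\,\mathrm{dev}_z(w)$. For a given episode put
\[
u_z=\max_{q\in U_z}(q-p_z)\cdot\tilde v,\qquad \delta_z=2\sqrt{L/\max(1,n_z)}.
\]

\begin{lemma}\label{lem:width}
Suppose that $p_z\in U_z$ for all $z$. Then $\spn(\tilde v)\le\min(K,D)$, the sum of $\delta_{z_t}^2$ over the episode is at most $4mL$, and
\[
0\le u_z\le2\delta_z\sqrt{\Var_z(\tilde v)}+\delta_z^2\spn(\tilde v).
\]
\end{lemma}
\begin{proof}
Eq.~\eqref{eq:fixed} at a maximizer of $\tilde v$ gives $\tilde\phi\le1$. Then $p_{x,a}\cdot\tilde v\le\tilde v_x+1$ for every pair. This is trivial if $\tilde v_x=K$, and otherwise follows from the equality in Eq.~\eqref{eq:fixed}. Optional stopping gives $\spn(\tilde v)\le D$. The second claim holds because $z$ is used at most $\max(1,n_z)$ times.

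For the third, $\|\sqrt{\hat p}-\sqrt q\|_2^2\le\KL(\hat p,q)$, so $\|\sqrt q-\sqrt{p_z}\|_2\le\delta_z$ for all $q\in U_z$. Write, entrywise,
\[
q-p_z=2\sqrt{p_z}\,(\sqrt q-\sqrt{p_z})+(\sqrt q-\sqrt{p_z})^2 .
\]
Take the inner product with $\tilde v-p_z\cdot\tilde v$, and apply the Cauchy--Schwarz inequality to the first term.
\end{proof}

We now define the condition number. Fix $P$ and a rule $\sigma$. For a reward vector $\rho\in\mathbb R^m$, let $g^\rho$ and $w^\rho$ be the gain and value vector of $\sigma$, so that $g^\rho+w^\rho_x=\rho_z+p_z\cdot w^\rho$ for $z=(x,\sigma(x))$. The \emph{tests} of $\sigma$ are the linear functionals
\[
e_z(\rho)=g^\rho+w^\rho_x-\rho_z-p_z\cdot w^\rho\quad\text{for each pair }z=(x,a),\qquad
e_{xy}(\rho)=w^\rho_x-w^\rho_y\quad\text{for }x,y\in S.
\]
Let $\one_z$ be the reward vector equal to $1$ at $z$ and $0$ elsewhere. Let $\Psi(P)$ be the smallest number $\Psi\ge1$ such that
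\begin{equation}\label{eq:psi}
\mathrm{dev}_z(w^\rho)\le\Psi\,\frac{|e(\rho)|}{|e(\one_z)|}
\end{equation}
for every rule $\sigma$, pair $z$, test $e$ of $\sigma$ with $e(\one_z)\ne0$, and $\rho\in\{r\}\cup\{\one_{z'}:z'\text{ a pair}\}$. If there is no such number, set $\Psi=\infty$. Put $\Psi_T=\min(\Psi,\sqrt T)$.

\begin{lemma}\label{lem:episode}
Suppose that at the start of an episode $p_z\in U_z$ for all $z$, and $K\ge4H$. Then the conditional expectation of $\sum(\phi-r_{z_t})$ over the episode is at most $c\,\ell\,\Psi_T\min(K,D)$.
\end{lemma}
\begin{proof}
Let $\kappa=\min(K,4D)$, so that $H\le\kappa/4$ and $\spn(\tilde v)\le\kappa$. We regard $u$ as a bonus added to the rewards of the true MDP, and use the tests of $\sigma^*$.

\emph{Step 1: light and heavy pairs.} Give each test a budget: $b_e=\Delta_z$ for $e=e_z$, and $b_e=\kappa/4$ for $e=e_{xy}$. Then $|e(r)|\le b_e$ for all $e$. Call $z$ \emph{light} if $2m\,u_z|e(\one_z)|\le b_e$ for every test, and \emph{heavy} otherwise. Write $u=u'+u''$, with $u'$ supported on the light pairs and $u''$ on the heavy pairs. Let $g,w$ be the gain and value vector of $\sigma^*$ for the rewards $r+u'$. By linearity,
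\begin{equation}\label{eq:light}
e_z(r+u')\ge\Delta_z/2\quad\text{for all }z,\qquad \spn(w)\le3\kappa/8<K .
\end{equation}
Put $f=\tilde v-w$, shifting $w$ so that $\min f=0$. Then $0\le f\le2\kappa$.

\emph{Step 2: $\tilde\phi\ge g$.} Let $x$ minimize $f$. Comparison with a state where $\tilde v=0$ gives $\tilde v_x\le\spn(w)<K$. So Eq.~\eqref{eq:fixed} is an equality at $x$. For $z=(x,\sigma^*(x))$,
\[
\tilde\phi+\tilde v_x\ge r_z+u'_z+p_z\cdot\tilde v,\qquad g+w_x=r_z+u'_z+p_z\cdot w .
\]
Subtracting, $\tilde\phi-g\ge p_z\cdot f-f_x\ge0$.

\emph{Step 3: only heavy bonuses are paid for.} From now on let $z=(x,a)$ be a pair used in the episode. Eq.~\eqref{eq:fixed} gives $\tilde\phi+\tilde v_x\le r_z+u_z+p_z\cdot\tilde v$. Together with Eq.~\eqref{eq:light} and Step 2, this yields
\begin{equation}\label{eq:gap}
0\le\Delta_z/2\le e_z(r+u')\le u''_z+p_z\cdot f-f_x .
\end{equation}
In particular $f_x-p_z\cdot f\le u''_z$, so
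\begin{equation}\label{eq:var}
\Var_z(f)=p_z\cdot f^2-f_x^2+(f_x-p_z\cdot f)(f_x+p_z\cdot f)\le p_z\cdot f^2-f_x^2+4\kappa u''_z .
\end{equation}

\emph{Step 4: bounding heavy bonuses.} If $z$ is heavy, some test has $2m\,u_z|e(\one_z)|>b_e$. Suppose first that $\Psi\le\sqrt T$. By Eq.~\eqref{eq:psi},
\[
\mathrm{dev}_z(w)\le\Psi\,\frac{|e(r)|+\sum_{z'}u'_{z'}|e(\one_{z'})|}{|e(\one_z)|}\le\Psi\,\frac{3b_e/2}{|e(\one_z)|}\le3m\Psi u_z .
\]
Hence $\Var_z(w)\le2m\kappa\Psi u_z$, and the arithmetic-geometric mean inequality gives
\[
2\delta_z\sqrt{\Var_z(w)}\le u_z/2+4m\kappa\Psi_T\delta_z^2 .
\]
If $\Psi>\sqrt T$ this last inequality still holds, because its left side is at most $\kappa\delta_z$ and $\delta_z\ge T^{-1/2}$.

Now apply Lemma \ref{lem:width} with $\sqrt{\Var_z(\tilde v)}\le\sqrt{\Var_z(w)}+\sqrt{\Var_z(f)}$. We obtain
\[
u''_z\le(8m\Psi_T+2)\kappa\delta_z^2+4\delta_z\sqrt{\Var_z(f)}\le(8m\Psi_T+34)\kappa\delta_z^2+\frac{\Var_z(f)}{8\kappa}.
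\]
This also holds for light $z$, where $u''_z=0$. Substituting Eq.~\eqref{eq:var} and rearranging,
\[
u''_z\le(16m\Psi_T+68)\kappa\delta_z^2+\frac{p_z\cdot f^2-f_x^2}{4\kappa}.
\]

\emph{Step 5: summation.} Let $\Phi=v+2f+f^2/(2\kappa)$, which has span at most $7\kappa$. By Eq.~\eqref{eq:gap} and Step 4,
\[
\phi-r_z=\Delta_z+p_z\cdot v-v_x\le c\,\kappa\Psi_T\delta_z^2+p_z\cdot\Phi-\Phi_x .
\]
The vector $\Phi$ is fixed at the start of the episode, and the episode ends at a bounded stopping time. So the last two terms sum to at most $7\kappa$ in conditional expectation. The first sums to at most $c\kappa\Psi_T\cdot4mL$.
\end{proof}

\subsection{The Condition Number Under the Prior}
The next lemma shows that $\Psi_T$ costs only a logarithm on average, even within a rare event.

\begin{lemma}\label{lem:psi}
Let $E$ and $E^+$ be measurable sets of laws. Suppose that $E^+$ contains every law whose entries are all within a factor of $2$ of those of some law in $E$. Then $\int_E\Psi_T\,d\nu_\alpha\le c\,\ell\,\nu_\alpha(E^+)$.
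\end{lemma}
\begin{proof}
Fix $\sigma,z,e,\rho$ as in Eq.~\eqref{eq:psi}. Write $z=(x,a)$ and $p=p_z$. We first find a vector $F$, depending only on the rows other than $z$, such that whenever $e(\one_z)\ne0$,
\begin{equation}\label{eq:F}
\frac{|e(\rho)|}{|e(\one_z)|}=|p\cdot F|\qquad\text{and}\qquad\mathrm{dev}_z(w^\rho)\le4\,p\cdot|F| .
\end{equation}
We use the fact that $\mathrm{dev}_z(w)\le2\,p\cdot|w+\lambda|$ for every constant $\lambda$.

Suppose that $a\ne\sigma(x)$. Then $g^\rho$ and $w^\rho$ do not depend on $p$. The only test not vanishing at $\one_z$ is $e_z$, and $e_z(\one_z)=-1$. Take $F=w^\rho+\rho_z-g^\rho-w^\rho_x$.

Suppose that $a=\sigma(x)$. Let $\bar\tau_y=\E^\sigma_y\tau_x$, and let $J_y$ be the expected $\rho$-reward collected from $y$ before reaching $x$. Both vectors vanish at $x$, and neither depends on $p$. The renewal formula gives
\[
g^\rho=\frac{\rho_z+p\cdot J}{1+p\cdot\bar\tau},\qquad w^\rho=J-g^\rho\bar\tau .
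\]
The test $e_z$ vanishes identically. Every other test has the form $e(\rho)=\xi g^\rho+\xi'(\rho)$, where $\xi$ and $\xi'(\rho)$ do not depend on $p$, the number $\xi$ does not depend on $\rho$, and $\xi'(\one_z)=0$. Thus $e(\one_z)=\xi/(1+p\cdot\bar\tau)$, and we may assume $\xi\ne0$. Put $g_0=-\xi'(\rho)/\xi$ and $F=J-g_0\bar\tau+\rho_z-g_0$. Then
\[
\frac{e(\rho)}{e(\one_z)}=(g^\rho-g_0)(1+p\cdot\bar\tau)=p\cdot F,\qquad
w^\rho+\rho_z-g_0=F-\frac{(p\cdot F)\,\bar\tau}{1+p\cdot\bar\tau}.
\]
The last vector has mean absolute value at most $2\,p\cdot|F|$ under $p$. This proves Eq.~\eqref{eq:F}.

Let $u\ge1$. If $\Psi>u$, then for one of finitely many choices of $(\sigma,z,e,\rho)$ and of a state $y$,
\begin{equation}\label{eq:cancel}
|p\cdot F|<\frac{4s}{u}\,p_y|F_y| .
\end{equation}
Fix such a choice, and let $A$ be the set of laws in $E$ satisfying Eq.~\eqref{eq:cancel}. For $\lambda\in[1,2]$, obtain $P^\lambda$ from $P$ by multiplying $p_y$ by $\lambda$ and renormalizing the row $z$. This map leaves $F$ unchanged, and changes each entry by a factor of at most $2$. It is a translation in log-ratio coordinates, so it preserves the measure $dp/\prod_ip_i$ on the simplex. The Dirichlet density relative to that measure is proportional to $\prod_ip_i^\alpha$, which the map multiplies by at most $2^\alpha$. Hence
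\[
\nu_\alpha(A)\le2^\alpha\int_1^2\nu_\alpha\{P:P^\lambda\in A\}\,d\lambda .
\]
If $P^\lambda\in A$, then $P\in E^+$ and $|p\cdot F+(\lambda-1)p_yF_y|<(8s/u)\,p_y|F_y|$. For fixed $P$, this confines $\lambda$ to an interval of length at most $16s/u$. By Fubini's theorem and a union bound, $\nu_\alpha(E\cap\{\Psi>u\})\le(c/u)\,\nu_\alpha(E^+)$. Integrate over $u\in[1,\sqrt T]$ and add $\nu_\alpha(E)$.
\end{proof}

\subsection{Joint Tails of the Hitting Times}

\begin{lemma}\label{lem:tails}
For $t,n\in[1,T]$,
\begin{align*}
\text{\rm(a)}&\quad\int\Psi_T\,\one\{G\ge t\}\,d\nu_\alpha\le c\ell^c\,t^{-(k+1)\beta},\\
\text{\rm(b)}&\quad\int\Psi_T\,\one\{M\ge t,\ D\ge n\}\,d\nu_\alpha\le c\ell^c\,t^{-\beta}n^{-(k-1)\beta},\\
\text{\rm(c)}&\quad\int\Psi_T\,\one\{W\ge t,\ \max(4H,1)\ge n\}\,d\nu_\alpha\le c\ell^c\,t^{-\beta}n^{-k\beta}.
\end{align*}
\end{lemma}
\begin{proof}
A \emph{link} is a set of one or two entries of $P$, and its \emph{weight} is their product. We show that each event forces many disjoint links to have small weight.

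\emph{The price of disjoint links.} Fix disjoint links and numbers $\epsilon_i\in[1/T,1]$. Let $E$ be the event that the $i$th link has weight at most $32\epsilon_i$ for every $i$. Define $E^+$ in the same way with $128\epsilon_i$, so that Lemma \ref{lem:psi} applies. Put $\alpha'=\alpha(1-\frac1{2\ell})$. For $j$ distinct entries of one row, the prior mean of their product raised to the power $-\alpha'$ is
\[
\frac{\Gamma(s\alpha)}{\Gamma(s\alpha-j\alpha')}\left(\frac{\Gamma(\alpha-\alpha')}{\Gamma(\alpha)}\right)^{j}\le c\,\ell^{\,j}.
\]
The rows are independent and $\epsilon_i^{\alpha'}\le c\,\epsilon_i^\alpha$. So Markov's inequality gives $\nu_\alpha(E^+)\le c\ell^c\prod_i\epsilon_i^\alpha$, and therefore
\begin{equation}\label{eq:links}
\int_E\Psi_T\,d\nu_\alpha\le c\,\ell^c\prod_i\epsilon_i^\alpha .
\end{equation}
There are at most $c$ families of disjoint links, so we may take a union over them. The empty family is allowed, and settles (a) for $t=1$.

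\emph{Fans.} Take a rule $\sigma$, a set $Y$, and states $o\notin Y$ and $y\in Y$. The \emph{fan} $(\sigma,o,Y,y)$ has one link for each state $x\ne o$, made from the rows of $\sigma$. This link is $\{o\to x\}$ if $x\in Y$, and $\{o\to x,\ x\to y\}$ if $x\notin Y$. The $s-1$ links are disjoint, and use only rows of states outside $Y$. The fan has \emph{depth} $u$ if all its weights are at most $4/u$. Since $(s-1)\alpha=\beta$, a fan of depth of order $u$ contributes a factor $u^{-\beta}$ in Eq.~\eqref{eq:links}.

Suppose that a vector $f\ge1$ has $f_o=1$, $f\ge u$ on $Y$, and $p_{x,\sigma(x)}\cdot f\le f_x+1$ for $x\notin Y$. Then the entry $o\to x$ is at most $2/f_x$, and for $x\notin Y$ the entry $x\to y$ is at most $2f_x/u$. So the fan has depth $u$.

In particular, if $\max_x\E^\sigma_x\tau_Y\ge u>0$, then there is a fan $(\sigma,o,Y,y)$ of depth $u$. To see this, let $o$ attain the maximum and take $f_x=1+\E^\sigma_o\tau_Y-\E^\sigma_x\tau_Y$.

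Any rule $\sigma_1$ can be extended to rules $\sigma_1,\dots,\sigma_k$ that share no pair. We use such a family in each part.

\emph{Part (a).} If $G\ge t>1$, take a $(G,1/2)$-barrier with set $Y$ and rule $\sigma$. Each of $\sigma_1,\dots,\sigma_k$ has a fan of depth $t/2$ with target set $Y$. The rule $\sigma$ has one with target set $S\setminus Y$, which uses only rows of states in $Y$. These $k+1$ fans are disjoint.

\emph{Part (b).} Let $\sigma_1$ attain $M$; it has a fan of depth $t$. Since $D\ge n$, each of $\sigma_2,\dots,\sigma_k$ has a fan of depth $n$. These $k$ fans are disjoint.

\emph{Part (c).} Let $\sigma_1$ and $y^*\in\{x_-,x_+\}$ attain $W$. There is a fan $(\sigma_1,o,\{y^*\},y^*)$ of depth $t$, which we call the \emph{slow fan}. Each of its entries leaves $o$ or enters $y^*$, and none leaves $y^*$. If $n=1$, this fan suffices.

Otherwise $H\ge n/4$. By Eq.~\eqref{eq:drift} with $f=1+v-\min v$, each \emph{upward fan} $(\sigma_i,x_-,Y_+,x_+)$ has depth $H/2$. With $f=1+\max v-v$, so does the \emph{downward fan} $(\sigma^*,x_+,Y_-,x_-)$. All their weights are at most $32/n$. The upward fans use rows of states in $Y_-$, and the downward fan uses rows of states in $Y_+$. So these $k+1$ fans are disjoint from one another.

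The upward fans of $\sigma_2,\dots,\sigma_k$ are also disjoint from the slow fan. It remains to find $s-1$ links of the other two fans that avoid the slow fan.
\begin{itemize}
\item If $y^*=x_+$, take the downward fan. Its entries leave $x_+$ or enter $x_-$. The only one that can lie in the slow fan is $o\to x_-$, and then $o\in Y_+$. In that case, replace the link containing it by the link $\{x_-\to o\}$ of the upward fan of $\sigma_1$. This entry neither leaves $o$ nor enters $y^*$.
\item If $y^*=x_-$, take the upward fan of $\sigma_1$. Its entries leave $x_-$ or enter $x_+$. The only one that can lie in the slow fan is $o\to x_+$, and then $o\in Y_-$. In that case, replace the link containing it by the link $\{x_+\to o\}$ of the downward fan. Again this entry neither leaves $o$ nor enters $y^*$.
\end{itemize}
We obtain $s-1$ links of weight at most $4/t$ and $k(s-1)$ links of weight at most $32/n$, all disjoint. Eq.~\eqref{eq:links} gives (c).
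\end{proof}

\end{document}
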